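\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{When Does the Dominant Pole Spectrum Eigensolver Find the Dominant Poles?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we ask whether the Dominant Pole Spectrum Eigensolver (DPSE),
started with no knowledge of the spectrum, finds the poles $\lambda$ whose
dominance $|R_\lambda|/|\re\lambda|$ is large. We consider real stable systems
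with simple poles, not necessarily symmetric. They consist of a fixed part with
$r$ poles and of weak poles, which keep a fixed distance from those, have total
dominance at most $\eps$, and are $\sigma$ apart in the chordal metric. We start
from $r+d$ random shifts on the imaginary axis that are bounded, separated and
have bounded densities. Then DPSE, in exact arithmetic and continued through any
breakdown, finds all $r$ poles with probability at least
$1-C(\eps+\eps^2\sigma^{-d})$, where $C$ does not depend on the order of the
system. Thus no separation is needed if $d=0$, and $\sigma\gg\eps^{2/d}$ suffices
if $d\ge1$. This exponent is sharp. For every fixed part, every $d\ge1$ and every
small $\eps$, there is a system with $\sigma=\eps^{2/d}/\log^2(1/\eps)$ on which
DPSE misses all the dominant poles from every start in the closed right
half-plane. We also show that the guarantee fails for the diagonal variant DDPSE.
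\end{abstract}

\section{Introduction}

After linearization and elimination of the algebraic variables, a power system
with one input and one output takes the form $\dot x=Ax+bu$, $y=c^Tx$. If the
eigenvalues $\theta$ of $A$ are simple, its transfer function is
\begin{equation}\label{h}
h(z)=c^T(zI-A)^{-1}b=\sum_\theta\frac{R_\theta}{z-\theta}.
\end{equation}
The number $m_\theta=|R_\theta|/|\re\theta|$ measures the dominance of the pole
$\theta$. It is the height of the peak that the corresponding term has on the
imaginary axis.

The Dominant Pole Algorithm (DPA) \cite{dpa} iterates one shift, and the Dominant
Pole Spectrum Eigensolver (DPSE) \cite{dpse} iterates $p$ shifts together.
Bezerra \cite{b08,b16} proved that DPSE converges quadratically near any $p$
distinct eigenvalues. In \cite{b16} he also introduced a diagonal variant, DDPSE,
and reported experiments in which both methods return poles with large
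$m_\theta$. The local theorem cannot explain this, since it treats all poles
alike. Moreover, the iteration commutes with translations of the plane, so it has
no access to $\re\theta$. We therefore ask whether dominance, as measured by
$m_\theta$, forces DPSE to find a pole. We also ask whether it is safe to use
more shifts than there are dominant poles. In the test of \cite{b16}, for
instance, there are twenty shifts, one conjugate pair has $m_\theta\approx760$,
and the other computed poles have $m_\theta<15$.

The closest earlier result that we know is due to Rommes and Sleijpen \cite{rs}.
For one shift and a symmetric problem, they give a neighborhood of convergence of
a pole that grows with its residue. Mengi \cite{mengi} proves local quadratic
convergence for an interpolatory subspace method that sorts poles by $m_\theta$.
Shao and Nakatsukasa \cite{sn} estimate the poles of a single rational
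approximant of a resolvent. There is also an analogy with Pad\'e approximation,
where the theorem of de Montessus de Ballore needs the exact number of poles and
surplus poles can behave erratically \cite{bgm}. None of these results follows
DPSE from a start far from the poles.

We suppose that there are $r$ dominant poles and $p=r+d$ shifts. The other poles
keep a fixed distance from the dominant ones, have total dominance at most
$\eps$, and are $\sigma$ apart. In \S2 we show that, from bounded and separated
random shifts on the imaginary axis with bounded densities, DPSE misses a
dominant pole with probability $O(\eps+\eps^2\sigma^{-d})$. The constant does not
depend on the order of $A$ or on the conditioning of its eigenvectors. The
measure $m_\theta$ enters through the starting line, by the identity
\begin{equation}\label{poisson}
\int_{\R}\frac{|R_\theta|}{|\I\omega-\theta|^2}\,d\omega=\pi m_\theta .
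\end{equation}
In \S3 we prove that, for $d\ge1$, the threshold $\sigma\approx\eps^{2/d}$ is
sharp up to a factor $\log^2(1/\eps)$, and that below it the failure can be
total. In \S4 we see that DDPSE has no such guarantee. In the last section we
show, for one shift, that the term $\eps$ is also sharp and that the imaginary
axis cannot be replaced by the ray used in \cite{b16}.

\section{DPSE}

Throughout, $A\in\R^{n\times n}$ has simple eigenvalues in the open left
half-plane, $b,c\in\R^n$, all the residues in (\ref{h}) are nonzero, and
$p\le n$. We call such an $h$ a \emph{system}. Every nonzero real rational
function that vanishes at infinity, and whose poles are simple and lie in the
open left half-plane, is a system. Arithmetic is exact.

Let $S=(s_1,\dots,s_p)$ be a list of distinct shifts. Let $X$ and $Y$ have the
columns $(A-s_kI)^{-1}b$ and $(A^T-s_kI)^{-1}c$, which are replaced by a right
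and a left eigenvector if $s_k$ is a pole. If $Y^TX$ is invertible, put
$$F(S)=(Y^TX)^{-1}Y^TAX .$$
DPSE replaces $S$ by the eigenvalues of $F(S)$, and DDPSE replaces it by the
diagonal of $F(S)$. The scaling of the columns used in \cite{b16} changes $F$ by
a diagonal similarity, so it affects neither method.

We write $\ang z=(1+|z|^2)^{1/2}$ and use the chordal metric
$$[z,s]=\frac{|z-s|}{\ang z\ang s},\qquad [z,\infty]=\frac1{\ang z},$$
which is at most $1$. On bounded sets it is equivalent to the Euclidean metric.
For a list $S$ of points of $\C\cup\{\infty\}$ we put
$[z,S]=\prod_{s\in S}[z,s]$. The open disc with center $x$ and radius $\rho$ is
$D(x,\rho)$.

\begin{defn}
Fix a system $h_0(z)=\sum_{i=1}^rR_i/(z-\lambda_i)$, and fix $\gamma>0$ so small
that the closures of the discs $D(\lambda_i,4\gamma)$ are disjoint and lie in the
open left half-plane. The class $\cH(\eps,\sigma)$ consists of the systems
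$$h(z)=h_0(z)+\sum_\mu\frac{R_\mu}{z-\mu}$$
such that
$$|\mu-\lambda_i|\ge\gamma\ \mbox{ for all }\mu,i,\qquad
\sum_\mu m_\mu\le\eps,\qquad [\mu,\mu']\ge\sigma\ \mbox{ for }\mu\ne\mu'.$$
We call the $\lambda_i$ dominant poles and the $\mu$ weak poles. We write $p=r+d$
with $d\ge0$. If $d=0$, we allow $\sigma=0$ and put $\sigma^{-d}=1$.
\end{defn}

It is convenient to describe DPSE in a way that never breaks down. We identify a
list of $p$ points of $\C\cup\{\infty\}$ with a nonzero polynomial of degree at
most $p$, up to a factor. The finite points are its roots, with multiplicity.

\begin{defn}
A nonzero polynomial $q^+$ of degree at most $p$ is a successor of $q$ if there
are numbers $y_\theta$, one for each pole, such that
\begin{equation}\label{succ}
R_\theta\,q^+(\theta)=y_\theta\,q(\theta)^2\ \mbox{ for all }\theta,\qquad
\sum_\theta y_\theta\,\ell(\theta)=0\ \mbox{ whenever }\deg\ell<p .
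\end{equation}
An orbit is a sequence of lists $S_0,S_1,\dots$, each a successor of the previous
one. It finds the pole $\lambda$ if
$\min_{s\in S_k}[\lambda,s]=O(\vartheta^{2^k})$ for some $\vartheta<1$.
\end{defn}

If no root of $q$ is a pole, then (\ref{succ}) says that the coefficients of
$q^+$ satisfy
\begin{equation}\label{hankel}
\sum_{l=0}^p\nu_{k+l}\,q^+_l=0\quad(0\le k<p),\qquad\mbox{where }\
\nu_l=\sum_\theta\frac{R_\theta\,\theta^l}{q(\theta)^2}.
\end{equation}
We put $H=(\nu_{k+l})_{0\le k,l<p}$. Descriptions of this kind are standard for
rational Krylov projections; see \cite[\S2]{bdg}.

\begin{lem}\label{step}
Every list has a successor. Suppose that $S$ consists of distinct finite points.
If $Y^TX$ is invertible, then the only successor of $S$ is the list of
eigenvalues of $F(S)$. If $Y^TX$ is singular, then some successor contains
$\infty$.
\end{lem}

\begin{proof}
The conditions (\ref{succ}) are $n+p$ homogeneous linear equations in $n+p+1$
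unknowns, so they have a nonzero solution. If $q^+=0$, then $y$ is supported on
at most $p$ poles, and the second condition gives $y=0$. Hence $q^+\ne0$.

For the rest, choose complex coordinates in which $A$ is diagonal and
$b=c=(\sqrt{R_\theta})_\theta$. Suppose first that no shift is a pole. By partial
fractions, the columns of $X=Y$ and the vectors $A^kq(A)^{-1}b$, $0\le k<p$,
differ by an invertible $p\times p$ matrix. In the second basis, $Y^TX$ becomes
$H$ and $Y^TAX$ becomes $(\nu_{k+l+1})$. If $H$ is invertible, then $F$ is
similar to the companion matrix of the monic solution of (\ref{hankel}), and all
solutions are multiples of that one. If $H$ is singular, then (\ref{hankel}) has
a nonzero solution with $q^+_p=0$.

In general, let $Z$ be the set of shifts that are poles, and let
$q=q_Z\tilde q$ with $q_Z=\prod_{\theta\in Z}(z-\theta)$. The range of $X$ is the
sum of the coordinate space $\C^Z$ and the space that $\tilde q$ defines for the
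system with the poles in $Z$ deleted. So $Y^TX$ and $F$ split accordingly. In
(\ref{succ}) we get $q^+=q_Z\tilde q^+$, and $y_\theta$ is free for
$\theta\in Z$. Eliminating these $y_\theta$ leaves only the conditions with
$q_Z\mid\ell$. They say that $\tilde q^+$ is a successor of $\tilde q$ for the
smaller system, so the first case applies.
\end{proof}

\begin{rem}
Thus DPSE follows the unique orbit for as long as it is defined. It is defined
forever for almost every start in $\C^p$ or in $(\I\R)^p$. Indeed, if the
resolvents in $X$ and $Y$ are replaced by adjugates, then $\det Y^TX$ is a
polynomial in the coefficients of the monic $q$, and the step is a rational map
with this denominator. The denominator is nonzero at a list of $p$ distinct
poles, which is a fixed point. So the starts that break down at a given step lie
in a proper algebraic subset of $\C^p$.
\end{rem}

Put $w_\theta=|R_\theta|/\ang\theta$, and note that
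$w_\theta\le\min(m_\theta,|R_\theta|)$. As in the usual proof of the theorem of
de Montessus de Ballore, we test (\ref{succ}) with a polynomial that vanishes at
the unwanted poles.

\begin{lem}\label{key}
Let $S^+$ be a successor of $S$ and let $\lambda$ be a pole. Let $L$ be a list of
$p-1$ points that contains every pole in $S$ other than $\lambda$. Then
$$w_\lambda\,[\lambda,S^+]\,[\lambda,L]\le[\lambda,S]^2
\sum_{\theta\ne\lambda,\ \theta\notin L}w_\theta\frac{[\theta,L]}{[\theta,S]^2}.$$
\end{lem}

\begin{proof}
Scale the polynomials of $S$, $S^+$ and $L$ so that $|q(z)|=\ang z^p[z,S]$,
$|q^+(z)|=\ang z^p[z,S^+]$ and $|\ell(z)|=\ang z^{p-1}[z,L]$. By (\ref{succ}),
$$R_\lambda q^+(\lambda)\ell(\lambda)=q(\lambda)^2y_\lambda\ell(\lambda)
=-q(\lambda)^2\sum_{\theta\ne\lambda,\ \theta\notin L}
\frac{R_\theta q^+(\theta)\ell(\theta)}{q(\theta)^2}.$$
Take absolute values and use $[\theta,S^+]\le1$.
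\end{proof}

The next lemma keeps some shifts at their poles, whatever the other shifts do.
The idea is to let $L$ follow those other shifts.

\begin{lem}\label{trap}
Let $\Lambda$ be a set of $p-j\ge1$ poles of a system, where $j\ge0$. Suppose
that each of them is at chordal distance at least $\kappa\in(0,1]$ from every
other pole, and that the poles outside $\Lambda$ are $\sigma$ apart. Put
$$\delta(S)=\max_{\lambda\in\Lambda}[\lambda,S],\qquad
\Gamma=4^p\kappa^{-3p}\sigma^{-j}\,
\frac{\sum_{\theta\notin\Lambda}w_\theta}{\min_{\lambda\in\Lambda}w_\lambda}.$$
If $\delta(S_0)<(\kappa/2)^p$ and $\Gamma\delta(S_0)\le1/2$, then every orbit
from $S_0$ satisfies $\delta(S_k)\le2^{1-2^k}\delta(S_0)$. In particular, it
finds every pole in $\Lambda$.
\end{lem}

\begin{proof}
Let $\delta(S)<(\kappa/2)^p$. For each $\lambda\in\Lambda$ choose a shift at
chordal distance less than $\kappa/2$ from $\lambda$. These $p-j$ shifts are
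distinct, and they are at distance at least $\kappa/2$ from the poles outside
$\Lambda$. Call the remaining shifts $s_1,\dots,s_j$, and let $\theta_k$ be a
pole outside $\Lambda$ that is nearest to $s_k$.

Given $\lambda\in\Lambda$, let $L$ consist of $\Lambda\setminus\{\lambda\}$ and
$\theta_1,\dots,\theta_j$. This list is admissible in Lemma~\ref{key}, because a
pole outside $\Lambda$ that lies in $S$ is some $s_k$, and then it equals
$\theta_k$. We have $[\lambda,L]\ge\kappa^{p-1}$. For a pole
$\theta\notin\Lambda\cup L$,
$$\sigma\le[\theta,\theta_k]\le[\theta,s_k]+[s_k,\theta_k]\le2[\theta,s_k],
\qquad\mbox{so}\qquad
\frac{[\theta,\theta_k]}{[\theta,s_k]^2}\le\frac4\sigma .$$
Hence $[\theta,L]/[\theta,S]^2\le(2/\kappa)^{2(p-j)}(4/\sigma)^j$, and
Lemma~\ref{key} gives $\delta(S^+)\le\Gamma\delta(S)^2$. The bound follows by
induction. Finally, $\min_{s\in S}[\lambda,s]\le\delta(S)^{1/p}$.
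\end{proof}

\begin{prop}[DPSE finds the dominant poles]\label{main}
Let $h\in\cH(\eps,\sigma)$ and $p=r+d$.
\begin{itemize}
\item[(a)] Let $\mathcal K$ be a compact subset of the open right half-plane.
There is $C=C(h_0,\gamma,p,\mathcal K)$ such that, if
$C(\eps+\eps^2\sigma^{-d})<1$, then every orbit that starts in $\mathcal K^p$
finds $\lambda_1,\dots,\lambda_r$.
\item[(b)] Let $S_0=(\I\omega_1,\dots,\I\omega_p)$ be random. Suppose that
$|\omega_k|\le B$, that $|\omega_k-\omega_l|\ge1/B$ for $k\ne l$, and that each
$\omega_k$ has a density bounded by $B$. There is $C=C(h_0,\gamma,p,B)$ such
that, outside an event of probability at most
$$C\,(\eps+\eps^2\sigma^{-d}),$$
every orbit from $S_0$ finds $\lambda_1,\dots,\lambda_r$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\Lambda=\{\lambda_1,\dots,\lambda_r\}$. Since
$\ang z\le\ang s+|z-s|$, the condition $|z-\lambda_i|\ge\gamma$ gives
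$[z,\lambda_i]\ge\gamma/(\ang{\lambda_i}(\ang{\lambda_i}+\gamma))$. So
Lemma~\ref{trap} applies with a $\kappa$ that depends only on $h_0$ and $\gamma$,
and with $\Gamma\le C\eps\sigma^{-d}$.

The list $S_0$ contains no pole. Apply Lemma~\ref{key} with $L$ made of
$\Lambda\setminus\{\lambda\}$ and $d$ copies of $\infty$. This gives
$$\delta(S_1)\le C\,\Xi,\qquad\mbox{where }\
\Xi=\sum_\mu\frac{w_\mu}{[\mu,S_0]^2}.$$
By Lemma~\ref{trap}, the orbit finds every $\lambda_i$ as soon as
\begin{equation}\label{crit}
C\,(1+\eps\sigma^{-d})\,\Xi<1 .
\end{equation}
In (a), the set $\mathcal K$ has positive chordal distance from the left
half-plane. Hence $\Xi\le C\eps$, and the claim follows.

In (b), the shifts are chordally separated, so all but the nearest one are at
distance at least $1/C$ from a given $\mu$. Using $\ang\mu\le\ang s+|\mu-s|$
again,
$$[\mu,S_0]^{-2}\le C\sum_k[\mu,\I\omega_k]^{-2}
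\le C'\Big(1+\sum_k|\mu-\I\omega_k|^{-2}\Big).$$
We multiply by $w_\mu\le\min(m_\mu,|R_\mu|)$ and take expectations. By
(\ref{poisson}), $\mathbb E\,\Xi\le C'(1+p\pi B)\,\eps$. Markov's inequality now
bounds the probability that (\ref{crit}) fails.
\end{proof}

\begin{rem}
The $\omega_k$ need not be independent, so equally spaced frequencies with one
random offset are allowed. If $d=0$, the weak poles may be arbitrarily many and
arbitrarily clustered. If $d\ge1$, nothing is asserted about the convergence of
the $d$ surplus shifts.
\end{rem}

\section{Surplus shifts}

We now show that the term $\eps^2\sigma^{-d}$ reflects a real instability. We
first prescribe the transfer function separately on several discs, and then
imitate it with weak poles on their boundaries. This is Runge's classical
construction, combined with the usual error estimate for the trapezoidal rule
\cite{tw}.

\begin{lem}\label{glue}
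Let $g$ be a real rational function that vanishes at infinity. Take finitely many
discs $D=D(x_D,\rho_D)$ such that the discs $D(x_D,2\rho_D)$ have disjoint
closures, and a rational function $g_D$ for each of them. Suppose that these data
are symmetric under conjugation, and that on the annulus
$\rho_D/2\le|z-x_D|\le2\rho_D$ the functions $g$ and $g_D$ have no poles and
satisfy $|g_D-g|\le J_D$. Let $\hat h$ equal $g_D$ on each $D$, and $g$
elsewhere.

Then for each $M\ge1$ there is a real rational function $h$, vanishing at
infinity, such that
$$|h-\hat h|\le24\,(2/3)^M\sum_DJ_D\qquad\mbox{off the annuli.}$$
Its principal parts are those of $\hat h$, together with simple poles at some of
the points $x_D+\rho_De^{2\pi\I k/M}$, whose residues have modulus at most
$\rho_DJ_D/M$.
\end{lem}

\begin{proof}
Let $P$ be the sum of the principal parts of $\hat h$. Then
$$\hat h(z)=P(z)+\sum_D\frac1{2\pi\I}\oint_{\partial D}
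\frac{g_D(\zeta)-g(\zeta)}{\zeta-z}\,d\zeta ,$$
because the two sides have the same principal parts and the same jumps across the
circles, and both vanish at infinity. The term of $D$ is the mean over
$\partial D$ of
$$\varphi(\zeta)=\frac{(g_D(\zeta)-g(\zeta))(\zeta-x_D)}{\zeta-z}.$$
Define $h$ by replacing this mean with the mean over the $M$ stated points. If
$z$ is off the annuli, then $\varphi$ is analytic and bounded by $4J_D$ for
$2\rho_D/3\le|\zeta-x_D|\le3\rho_D/2$. So its $k$th Fourier coefficient on
$\partial D$ has modulus at most $4J_D(2/3)^{|k|}$. The two means differ by the
sum of the coefficients whose index is a nonzero multiple of $M$.
\end{proof}

\begin{prop}[Surplus shifts can lose every dominant pole]\label{sharp}
Fix any $h_0$ and $\gamma$ as in Definition~1, and let $p=r+d$ with $d\ge1$. For
every sufficiently small $\eps$ there is a system
$$h\in\cH\Big(\eps,\ \frac{\eps^{2/d}}{\log^2(1/\eps)}\Big)
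\qquad\mbox{of order }n\le\log^2(1/\eps)$$
with the following property. There are weak poles $t_1,\dots,t_p$ such that, from
any $p$ distinct shifts in the closed right half-plane, DPSE is defined at every
step and converges to $t_1,\dots,t_p$.
\end{prop}

The first step will put $r$ shifts within $O(\eps)$ of the dominant poles and the
other $d$ inside a cluster of weak poles. Each cluster then sends the surplus
shifts to the next one, and pushes the first $r$ shifts farther from their poles.

\begin{proof}
Below, $C$ denotes constants that depend only on $h_0,\gamma,p$, as do the
constants implied by $O$ and $\asymp$. Put
$$\tau=\frac{\eps}{(\log\log(1/\eps))^2},\quad \rho=\tau^{2/d},\quad
K=\lceil\log_2\log(1/\tau)\rceil,\quad M=\lceil\log^{3/2}(1/\tau)\rceil .$$

\emph{Step 1: the intended orbit.} Write $h_0=N/\chi$ with
$\chi=\prod_i(z-\lambda_i)$. Choose distinct negative numbers $t_1,\dots,t_p$,
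independent of $\eps$ and outside the closures of the $D(\lambda_i,4\gamma)$, as
follows. Put one between any two consecutive real dominant poles at which $N$ has
opposite signs, and put the others to the left of all these discs. With
$Q=\prod_l(z-t_l)$, the numbers $N(\lambda_i)Q(\lambda_i)$ have the same sign for
all real $\lambda_i$. Changing the sign of a system does not change DPSE, so we
may suppose that they are positive.

Fix a real $x$ to the left of the discs and of the $t_l$. For $1\le k\le K$ put
$$x_k=x-2+(-1)^k-10k\rho,\qquad \beta_k(z)=(z-x_k)^d-(\rho/4)^d .$$
For small $\eps$, the $x_k$ are bounded and at least $20\rho$ apart, and
$|x_k-x_{k+1}|\ge1$. Let $q_{K+1}=Q$. For $k=K,\dots,1$ let $q_k=a_k\beta_k$,
where $a_k$ is a monic polynomial of degree $r$ such that
\begin{equation}\label{back}
a_k(\lambda_i)^2=\tau\,\frac{N(\lambda_i)\,q_{k+1}(\lambda_i)}
{(\lambda_i-x_k)^{d-1}},\qquad i=1,\dots,r .
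\end{equation}
We take conjugate square roots at conjugate poles. At a real pole the right side
is positive by induction, and we take the root that has the sign of
$N(\lambda_i)$. Since $\beta_k(\lambda_i)>0$, this gives
$N(\lambda_i)q_k(\lambda_i)>0$ and continues the induction. So every $a_k$ is
real.

Let $\eta_k=\tau^{1-2^{k-K-1}}$. Then $\eta_{K+1}=1$ and
$\eta_k^2=\tau\eta_{k+1}$. By (\ref{back}), the numbers
$u_k=\log(|q_k(\lambda_i)|/\eta_k)$ satisfy $2|u_k|\le|u_{k+1}|+C$, so they are
bounded independently of $k$ and $\eps$. Also $\tau\le\eta_k\le\tau^{1/2}$ for
$k\le K$, and $\eta_1\le3\tau$ by the choice of $K$. Hence
$a_k=\chi+O(\eta_k)$, and its roots $\alpha_{k,i}$ satisfy
$$|\alpha_{k,i}-\lambda_i|\asymp\eta_k .$$
In particular, the roots of each of $q_1,\dots,q_{K+1}$ are bounded and at least
$\rho/C$ apart.

\emph{Step 2: the system.} We apply Lemma~\ref{glue} with
$$g(z)=\sum_{i=1}^r\frac{R_i}{z-\alpha_{1,i}}
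+\tau\,\frac{\beta_1'(z)}{\beta_1(z)},$$
whose poles are the roots of $q_1$, and with
$$g_D=\left\{\begin{array}{ll}
h_0&\mbox{for }D=D(\lambda_i,2\gamma),\\[1mm]
h_0-\dfrac{a_k^2\,(z-x_k)^{d-1}}{\tau\,\chi\,q_{k+1}}&
\mbox{for }D=D(x_k,\rho),\\[3mm]
g+\tau/(z-t_l)&\mbox{for }D=D(t_l,\rho).
\end{array}\right.$$
In all cases we can take $\rho_DJ_D\le C\tau$. For the first kind of disc this
follows from $\eta_1\le3\tau$, and for the third it is clear. On the annulus
around $x_k$ we have $|h_0-g|\le C\tau/\rho$ and $|\chi q_{k+1}|\ge1/C$. So there
$|g_D-h_0|\le C\rho^{d-1}/\tau=C\tau/\rho$, which is where the exponent $2/d$ is
used.

The resulting $h$ equals $h_0+\tau Q'/Q$ plus at most $(r+p+K)M$ simple
fractions, each with residue $O(\tau/M)$. Its weak poles lie in a fixed compact
subset of the open left half-plane, at distance at least $2\gamma$ from the
$\lambda_i$. Their total dominance is $O(K\tau)=o(\eps)$, and they are at least
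$\rho/(CM)$ apart. So for small $\eps$ the system $h$ lies in the stated class
and has the stated order. Off the annuli,
$$|h-\hat h|\le E:=\tau^{-C}(2/3)^M .$$

We shall use the following observation. Suppose that
\begin{equation}\label{model}
\hat\nu_l=\sum_{q_{k+1}(t)=0}v_t\,t^l\quad(0\le l<2p),\qquad|v_t|\ge\tau/C .
\end{equation}
Then $q_{k+1}$ solves (\ref{hankel}) for these moments. Their Hankel matrix is
$V^T\diag(v_t)V$ with $V$ a Vandermonde matrix, so its inverse has norm at most
$\tau^{-C}$. Now let $\Delta=\max_l|\nu_l-\hat\nu_l|$ be below a sufficiently
high fixed power of $\tau$. Then $H$ is invertible, and the monic solution of
(\ref{hankel}) is within $\tau^{-C}\Delta$ of $q_{k+1}$ in the maximum norm of
the coefficients.

\emph{Step 3: the first iterate.} Let $\mathcal C$ be the boundary of a fixed
closed rectangle in the open left half-plane that has all the annuli in its
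interior. Let $S_0$ lie in the closed right half-plane, and scale its polynomial
so that $|q(z)|=\ang z^p[z,S_0]$. Then $|q|\asymp1$ on the rectangle, uniformly
in $S_0$, and
$$\nu_l=\frac1{2\pi\I}\oint_{\mathcal C}\frac{z^lh}{q^2}\,dz
=\frac1{2\pi\I}\oint_{\mathcal C}\frac{z^lg}{q^2}\,dz+O(E).$$
The last integral has the form (\ref{model}) with $k=0$ and
$v_t=\Res_tg/q(t)^2$. Let $e_k$ be the distance from the monic polynomial of
$S_k$ to $q_k$. We have shown that the first step is defined and that
$e_1\le\tau^{-C}E$.

\emph{Step 4: the next $K$ iterates.} Let $q$ be monic of degree $p$ with no root
at a pole. For $l<2p$ we have $z^lh/q^2=O(z^{-2})$, and therefore
\begin{equation}\label{res}
\nu_l=-\sum_{q(s)=0}\Res_s\frac{z^lh}{q^2}.
\end{equation}
For $1\le k\le K$, let $\hat\nu_l$ be the right side of (\ref{res}) with $\hat h$
and $q_k$ in place of $h$ and $q$. By the definition of $\hat h$,
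$$\hat\nu_l=-\sum_{q_k(s)=0}\Res_s\frac{z^lh_0}{q_k^2}
+\sum_{\beta_k(s)=0}\Res_s\,z^l\psi,\qquad
\psi=\frac{(z-x_k)^{d-1}}{\tau\,\chi\,q_{k+1}\,\beta_k^2}.$$
Here too $z^l\psi=O(z^{-2})$. Passing to the remaining poles of both functions,
$$\hat\nu_l=\sum_{i=1}^r\lambda_i^l
\Big(\frac{R_i}{q_k(\lambda_i)^2}-\Res_{\lambda_i}\psi\Big)
-\sum_{q_{k+1}(t)=0}t^l\Res_t\psi .$$
Each bracket vanishes, by (\ref{back}) and $N(\lambda_i)=R_i\chi'(\lambda_i)$.
The roots of $q_{k+1}$ are bounded and at distance at least $1/2$ from $x_k$, so
$|\Res_t\psi|\ge1/C$. Thus (\ref{model}) holds.

Now draw a circle of radius $\tau^3$ around each root of $q_k$. Since
$\rho\ge\tau^2$ and $\eta_k\ge\tau$, these circles bound disjoint closed discs
that avoid the annuli and the poles of $h$ and $\hat h$. On the circles,
$|q_k|\ge\tau^{3p}$ and $|\hat h|\le\tau^{-C}$. Suppose that $e_k+E$ is below a
sufficiently high fixed power of $\tau$. By Rouch\'e's theorem, $S_k$ has exactly
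one point inside each circle. Writing (\ref{res}) as an integral over the
circles, we see that the moments of $S_k$ satisfy
$|\nu_l-\hat\nu_l|\le\tau^{-C}(e_k+E)$. So the next step is defined, and
$$e_{k+1}\le\tau^{-C}(e_k+E).$$
Since $K\log(1/\tau)=o(M)$, the number $(2\tau^{-C})^{K+1}E$ is eventually
smaller than any fixed power of $\tau$. By induction, the supposition holds at
every stage, and $e_k\le(2\tau^{-C})^kE$ for $k\le K+1$.

\emph{Step 5: convergence.} Apply Lemma~\ref{trap} to
$\Lambda=\{t_1,\dots,t_p\}$, with $j=0$ and $\kappa=\rho/C$. The residues at the
$t_l$ equal $\tau$, so $\Gamma\le\tau^{-C}$. Also
$\delta(S_{K+1})\le Ce_{K+1}$. Hence every orbit from $S_{K+1}$ converges to
$t_1,\dots,t_p$, and each of its lists has one point within $\kappa/2$ of each
$t_l$. These points are distinct and finite. By Lemma~\ref{step}, $Y^TX$ is
invertible at every step.
\end{proof}

\begin{rem}
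Proposition~\ref{main} with $d=0$ applies to the same system. With $r$ random
shifts on the imaginary axis, DPSE finds all its dominant poles with probability
$1-O(\eps)$. With $r+d$ such shifts it finds none of them.
\end{rem}

\section{DDPSE}

Proposition~\ref{main} rests on the fact that DPSE solves a system of order $p$
in one step. DDPSE does not have this property. The formula below follows from the
generalized companion form of $F(S)$, which appears in \cite{b16} and
\cite[\S2]{bdg}.

\begin{prop}[DDPSE has no such guarantee]
Suppose that $F(S)$ is defined and that no shift is a pole. Let $q$ and $q^+$ be
the monic polynomials of $S$ and of its successor. Then the DDPSE step is
\begin{equation}\label{wdk}
s_k\longmapsto s_k-q^+(s_k)/q'(s_k).
\end{equation}
If $p=r=2$ and $\lambda_1,\lambda_2$ are real, then both parts of
Proposition~\ref{main} are false for DDPSE, however small $\eps$ is.
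\end{prop}

\begin{proof}
Let $e$ be the vector of ones. From $AX=X\diag(S)+be^T$ we get
$F=\diag(S)+ue^T$ for some vector $u$. So
$q^+(z)=q(z)(1-\sum_ku_k/(z-s_k))$, and $u_k=-q^+(s_k)/q'(s_k)$.

If $S=(s,\bar s)$, then $q$ and $q^+$ are real, and (\ref{wdk}) gives another
conjugate pair. A conjugate pair of poles is fixed. Hence the shifts remain
conjugate for as long as they are defined, and they cannot approach two distinct
real numbers. Now take $\mathcal K=\{1+\I,1-\I\}$ in (a), and
$\omega_1=-\omega_2$ uniform on $[1,2]$ in (b).
\end{proof}

\begin{rem}
Symmetry is not the only obstruction. If $n=p$, then $q^+$ is the characteristic
polynomial of $A$, and (\ref{wdk}) is the Weierstrass method. Reinke, Schleicher
and Stoll \cite{rss} proved that this method has an attracting cycle of period
four for $z^3+z+180$. After a translation, this gives a stable system with
$n=p=r=3$ on which DDPSE fails from an open set of complex starts.
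\end{rem}

\section{Examples with one shift}

For $p=1$, (\ref{hankel}) gives the DPA step $s\mapsto s+h(s)/h'(s)$, which is
Newton's method for $1/h$.

\begin{prop}[The term $\eps$ and the starting line]
Let $p=r=1$, $h_0(z)=1/(z+1)$ and $\gamma=1/5$. There is $c_0>0$ such that the
following holds for every sufficiently small $\eps$.
\begin{itemize}
\item[(a)] If $s_0=\I\omega$ with $\omega$ uniform on $[-1,1]$, then for some
$h\in\cH(\eps,0)$ the iteration converges to a weak pole with probability at
least $c_0\eps$.
\item[(b)] If $s_0=\xi(-1/20+\I/2)$ with $\xi$ uniform on $[1,20]$, then for some
$h\in\cH(\eps,0)$ it does so with probability at least $c_0$.
\end{itemize}
\end{prop}

\begin{proof}
Let $g$ be a system whose poles and zeros are real. Let $\zeta(\xi)$, with $\xi$
in a compact interval, be an $L$-bi-Lipschitz arc in the set
$$U=\{z\notin\R:\ \re z<0,\ |z+1|>\gamma\},$$
and fix $t\in U$ off the arc and its conjugate. Choose points $z_k$ along the
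whole arc at parameter spacing $5L\rho$. For small $\rho$ we apply
Lemma~\ref{glue} with
$$g_D(z)=g(z_k)\frac{z_k-t}{z-t}\ \mbox{ on }D(z_k,\rho),\qquad
g_D(z)=g(z)+\frac\rho{z-t}\ \mbox{ on }D(t,\rho),$$
and with the conjugate data. There are $O(1/\rho)$ discs of the first kind, and
$J_D=O(\rho)$ for each of them. So the new poles lie in $U$ and have total
dominance $O(\rho)$, uniformly in $M$. Fix $\rho$ so that this total is at most
$\eps/3$, and let $M\to\infty$.

Near $t$, the function $1/h$ vanishes at $t$ and converges uniformly to
$1/\hat h$, which has a simple zero there. So Newton's method converges to $t$ on
a neighborhood of $t$ that does not depend on large $M$. On $D(z_k,\rho/4)$, the
DPA step of $h$ converges uniformly to that of $g_D$, which is the constant $t$.
Hence, for large $M$, every point of these discs is attracted to $t$. If $\rho$
was chosen small enough, a proportion at least $1/(40L^2)$ of the parameters
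satisfy $\zeta(\xi)\in\bigcup_kD(z_k,\rho/8)$.

For (b), take $g=h_0$ and $\zeta(\xi)=\xi(-1/20+\I/2)$.

For (a), let $\tau=\eps/3$ and $g(z)=h_0(z)+2\tau^2/(z+\tau)$. The added pole has
dominance $2\eps/3$. Let $\zeta(\xi)$ be the image of $\I\tau\xi$ under the DPA
step of $g$. As $\tau\to0$,
$$\zeta(\xi)\longrightarrow-\big(1+2(1+\I\xi)^{-2}\big)^{-1}$$
uniformly in a complex neighborhood of $\xi=1$. At $\xi=1$ the limit has the
value $-(1+\I)/2\in U$ and a nonzero derivative. So, on a fixed interval around
$1$, $\zeta$ is an arc as above, with $L$ independent of $\tau$. For large $M$,
the DPA step of $h$ sends $\I\tau\xi$ to within $\rho/8$ of $\zeta(\xi)$.
Therefore the frequencies $\omega=\tau\xi$ that lead to $t$ fill a set whose
length is at least a constant times $\tau$.
\end{proof}

\subsection{Conclusions}

The preference of DPSE for dominant poles can be proved for nonsymmetric systems
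of any order, provided that the other poles are sufficiently weak in total and
stay away from the dominant ones. It depends on the start and on the number of
shifts. With exactly one shift per dominant pole, placed at random on the
imaginary axis, the probability of failure is $O(\eps)$. With $d$ surplus shifts,
a guarantee also requires a separation of the weak poles, and the critical size
is $\eps^{2/d}$ up to a factor $\log^2(1/\eps)$.

The counterexamples are worst cases in exact arithmetic, and they do not
contradict the experiments in \cite{b16}. We have not optimized the dependence of
the constants on $h_0$ and $p$, and we have not treated fewer shifts than
dominant poles.

\end{document}
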